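# How Many Extreme Points Must Be Lifted in Two-Stage Robust Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifting hierarchy of Georghiou, Tsoukalas and Wiesemann gives individual recourse decisions to $N$ extreme points of the uncertainty set and one affine decision rule to all others. We determine its rate of convergence for linear problems with fixed recourse over a $k$-dimensional box. We measure the error by the factor by which the box must shrink before the best choice of $N$ points matches fully adjustable recourse. Let $m\ge k^5$ bound the number of constraints, put $r=\ln m$ and $\ell=\ln(2^k/(N+1))$, and assume that $\ell\ge\max\{12,\ln k\}$. Up to absolute constants, the worst-case factor is

$$\min\Big\{\sqrt{r\max\{r,\ell\}},\ \sqrt{k\ell}\Big\}.$$

In several regimes we also find the leading constant. For example, if $m$ is superpolynomial and subexponential in $k$, then halving the factor of affine decision rules takes about $2^{0.811k}$ lifted points. The slow start is not confined to worst cases: on every instance over the box, polynomially many lifted points gain no more than shrinking the box by a relative amount $O(1/k)$. Using several affine sets in place of single points yields a much faster rate.

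**Keywords:** robust optimization; two-stage problems; decision rules; lifting; convergence rates.

## 1 Introduction

We study the two-stage robust optimization problem

$$
\begin{array}{ll}
\text{minimize} & q^\top x\\
\text{subject to} & T(\xi)\,x+Wy(\xi)\ge h(\xi)\qquad\forall \xi\in\Xi\\
& x\in\mathcal X,\quad y:\Xi\to\mathbb R^{n_2},
\end{array}\tag{$\mathcal P$}
$$

where $T$ and $h$ are affine and $\mathcal X\subseteq\mathbb R^{n_1}$ is arbitrary, so that $x$ may have discrete components. There are $m$ constraints. This count includes the sign constraints on $y$, and an equation counts twice. The set $\Xi\subseteq\mathbb R^k$ is a full-dimensional polytope, translated so that its extreme points $V$ average to zero. We impose no sign conditions on the data and do not assume relatively complete recourse.

Georghiou et al. [12] *lift* a scenario set $\Xi_S\subseteq V$. Each point of $\Xi_S$ receives its own recourse decision, while a single affine rule must be feasible on the affine set $\Xi_A=\operatorname{conv}(V\setminus\Xi_S)$. The resulting upper bound $\overline{\mathcal P}(\Xi_S)$ is the affine decision rule approximation of [4] when $\Xi_S=\emptyset$, and it is exact when $\Xi_S=V$. Their algorithm passes from one end to the other by lifting extreme points successively. They prove finite convergence but give no rate. We ask what the best $N$ points can achieve, that is, we study

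$$\overline{\mathcal P}_N=\min\{\overline{\mathcal P}(\Xi_S):\Xi_S\subseteq V,\ |\Xi_S|\le N\}.$$

Lower bounds on $\overline{\mathcal P}_N$ apply to every rule for selecting the points.

Affine rules can be infeasible when $\mathcal P$ is feasible, so no cost ratio can hold for all instances. In the spirit of [6], we measure conservatism by scaling the uncertainty set. Write $\overline{\mathcal P}_N[t\Xi]$ for the bound with $\Xi$ replaced by $t\Xi$. For the box $\Xi=[-1,1]^k$, which is the uncertainty set in the case study of [12], define

$$\kappa(k,m,N)=\inf\big\{\kappa\ge1:\ \overline{\mathcal P}_N[\Xi/\kappa]\le\mathcal P\ \text{ for all instances with at most $m$ constraints}\big\}.$$

The approximation guarantees known to us concern $N=0$ or other classes of policies. Under nonnegativity assumptions on the data, affine rules attain square-root ratios [8], ratios governed by the geometry of $\Xi$ [7], and logarithmic ratios on budget sets [11]. Piecewise affine policies for such problems are analyzed in [3]. The containment test of Sadraddini and Tedrake [24] is also an affine rule, and Kulmburg et al. [18] show that it loses $O(\sqrt k)$ for zonotopes. Leclère [19] characterizes when affine rules are exact for all right-hand sides, and Qi and Yang [23] give a posteriori tests of exactness. The complexity of optimizing over $\Xi_A$ is studied in [2]. None of these works quantifies the gain from lifting $N$ points.

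Our contributions are as follows.

1. For every instance over the box, we compare $\overline{\mathcal P}_N$ with affine rules on explicit smaller sets. Lifting $2^{o(k)}$ points gains at most as much as shrinking the box by a factor $1-o(1)$ (Theorem 1). At later levels, lifting acts like intersecting the box with a Euclidean ball (Theorem 2).

2. We determine $\kappa(k,m,N)$ up to absolute constants in the range stated in the abstract (Theorem 3), and up to a factor $1+o(1)$ in three regimes (Theorem 4). For polynomial $m\ge k^5$, it falls from $\Theta(\sqrt{k\ln k})$ at $N=0$ to $\Theta(\ln k)$ at $N\approx2^k/k$. The upper bound extends to all polytopes through the moment matrix that [12] uses for dual bounds.

3. We show that exactness can require $2^k-k-1$ lifted points with only $O(k^2)$ constraints (Proposition 5). In contrast, $K\ge 2$ affine sets achieve the factor $1+3\ln(5m)\sqrt{k/\ln K}$ on the box (Proposition 6).

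Our upper bounds establish that good scenario sets and rules exist. They do not give efficient procedures for finding them. Section 2 treats individual instances, Section 3 derives the worst-case rate, and Section 4 considers several affine sets.

**Remark 1 (Cost Ratios).** *Call an instance homogeneous if $T$ is constant, $h(0)=0$ and $\mathcal X$ is a cone. Then $\overline{\mathcal P}_N[t\Xi]=t\,\overline{\mathcal P}_N$ for $t>0$, so our upper bounds on $\kappa$ also bound $\overline{\mathcal P}_N/\mathcal P$ when $0<\mathcal P<\infty$. The instances behind our lower bounds on $\kappa$ are homogeneous. Theorems 3 and 4 therefore also describe the worst-case cost ratio in this class.*

**Notation.** We identify problems with their optimal values. For fixed $x$, the slack $s(\xi,y)=T(\xi)x+Wy-h(\xi)$ is jointly affine in $(\xi,y)$. A rule $y(\cdot)$ *serves* $\xi\in\mathbb R^k$ if $s(\xi,y(\xi))\ge0$. By convexity, $x$ is feasible in $\overline{\mathcal P}(\Xi_S)$ if and only if it is feasible in $\mathcal P$ and some affine rule serves $\Xi_A$. Unless stated otherwise, $\mathbb E$ refers to the uniform distribution $\mu$ of $v\in V$. We always assume that $N<|V|$.

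For the box, we use $r=\ln m$ and $\ell=\ln(2^k/(N+1))$, as well as

$$\psi(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u)=\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)},\qquad \rho(p)=\max\{u\in[0,1]:k\psi(u)\le p\}.$$

The series shows that $\psi$ is a convex function of $u^2$ and that $u^2/2\le\psi(u)\le u^2\ln 2$. Hence, for $0<p\le p'$,

$$\min\{1,\sqrt{p/k}\}\le\rho(p)\le\sqrt{2p/k},\qquad \rho(p)\le\rho(p')\le\sqrt{p'/p}\;\rho(p).\tag{1}$$

## 2 Bounds That Hold for Every Instance

### 2.1 Small Scenario Sets

Our first result adapts Katona's cycle method [16]. It covers the box, with $\Gamma=k$, and the sets $\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$ with integer $\Gamma\le k$.

**Theorem 1 (Slow Start).** *Suppose that $\Xi$ is invariant under sign changes of coordinates and that every extreme point has at least $\Gamma$ nonzero coordinates. Let $1\le j<\Gamma/2$ be an integer and $N<\binom{\Gamma}{j}/\Gamma$. Then $\Xi_A\supseteq(1-2j/\Gamma)\,\Xi$ whenever $|\Xi_S|\le N$. Consequently, every instance satisfies*

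$$\overline{\mathcal P}_N\ \ge\ \overline{\mathcal P}_0\big[(1-2j/\Gamma)\,\Xi\big].$$

**Proof of Theorem 1.** Let $v\in V$ have $n\ge\Gamma$ nonzero coordinates, and arrange these on a cycle in uniformly random order. For each of the $n$ arcs of length $j$, flip the signs of $v$ on that arc. Each resulting point is uniformly distributed over a set of $\binom nj$ extreme points. The probability that one of them is lifted is therefore at most $nN/\binom nj$. This is less than $1$, since $\binom nj/n=\binom{n-1}{j-1}/j$ is nondecreasing in $n$.

For some order, all $n$ points thus lie in $\Xi_A$, and so does their average $(1-2j/n)v$. The same holds for $-v$. By convexity, $(1-2j/\Gamma)v\in\Xi_A$ for all $v\in V$, which proves the inclusion. An affine rule that serves $\Xi_A$ then serves $(1-2j/\Gamma)\Xi$. $\square$

On the box, $N\le k^a$ with a fixed integer $a$ allows $j=a+2$ for large $k$, and $N=2^{o(k)}$ allows $j=o(k)$. This is compatible with the gains reported in [12] for $20\le k\le40$, where $2j/k$ is not negligible.

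### 2.2 Large Scenario Sets

For $U\subseteq\mathbb R^k$, let $\mathcal A(U)$ be the infimum of $q^\top x$ over all $x$ that are feasible in $\mathcal P$ and admit an affine rule serving $U$. Thus $\overline{\mathcal P}(\Xi_S)=\mathcal A(\Xi_A)$. For $\beta\ge1$, we use the zonoid trimmed regions [17] of the extreme points,

$$Z(\beta)=\big\{\mathbb E[f(v)\,v]:\ 0\le f\le\beta,\ \mathbb E f=1\big\}\subseteq\Xi .$$

The proof of part (iii) below is the entropy argument of [15].

**Lemma 1 (Trimmed Regions).**

*(i) An affine function that is nonnegative on $Z(\beta)$ is negative at fewer than $|V|/\beta$ extreme points.*

*(ii) Every instance satisfies $\overline{\mathcal P}_N\le\mathcal A\big(Z(m|V|/(N+1))\big)$.*

*(iii) For the box, every $u\in Z(\beta)$ satisfies $\|u\|_2\le\sqrt k\,\rho(\ln\beta)$.*

**Proof of Lemma 1.** The average of any $|V|/\beta$ or more extreme points lies in $Z(\beta)$, which gives (i).

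If an affine rule serves the region in (ii), then by (i) it violates each constraint at fewer than $(N+1)/m$ extreme points. It therefore fails at no more than $N$ extreme points, and we lift these.

For (iii), let $u=\mathbb E[f(v)v]$. Convexity of $\psi$ in $u^2$ and subadditivity of entropy give

$$k\,\psi(\|u\|_2/\sqrt k)\le\sum_{i}\psi(u_i)\le\mathbb E[f\ln f]\le\ln\beta.\qquad\square$$

For the box and $u\in(-1,1)^k$, let $f_u(v)=\prod_i(1+u_iv_i)$. This is the density with respect to $\mu$ of the product distribution $\mu_u$ with mean $u$. It satisfies

$$\mathbb E[f_uf_{u'}]=\prod_i(1+u_iu_i').\tag{2}$$

**Lemma 2 (Cutting Off a Point).** *Let $\Xi$ be the box. If $\|u\|_\infty\le1/2$ and $u\notin\Xi_A$, then $\mu_u(\Xi_S)\ge1/12$.*

**Proof of Lemma 2.** By separation, there is $a\ne0$ such that $X=a^\top(v-u)$ is negative on $V\setminus\Xi_S$. Take expectations under $\mu_u$, and put $\sigma^2=\mathbb EX^2>0$. The variables $v_i-u_i$ are independent and centered, with kurtosis $(1+3u_i^2)/(1-u_i^2)\le3$. Hence $\mathbb EX^4\le3\sigma^4$. The Hölder and Cauchy–Schwarz inequalities yield

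$$\frac{\sigma}{\sqrt3}\le\frac{\sigma^3}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|=2\,\mathbb E\max\{X,0\}\le2\sigma\sqrt{\mu_u(X>0)}.$$

The claim follows since $\{X>0\}\subseteq\Xi_S$. $\square$

Let $B(p)=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_2\le\sqrt{2p}\}$ be the ball-box set of Ben-Tal and Nemirovski [5]. The link between such sets and the tails of sums of random signs goes back to [21].

**Theorem 2 (Lifting Rounds the Box).** *If $\ell\ge12$, then every instance over the box satisfies*

$$\mathcal A\big(\tfrac12B(\ell)\big)\ \le\ \overline{\mathcal P}_N\ \le\ \mathcal A\big(B(\ell+r)\big).$$

**Proof of Theorem 2.** The second inequality follows from Lemma 1(ii), (iii) and (1).

For the first, suppose that $|\Xi_S|\le N$, so that $\mu(\Xi_S)<e^{-\ell}$, and that some $u\in\frac12B(\ell)$ lies outside $\Xi_A$. Lemma 2, the Cauchy–Schwarz inequality and (2) give

$$\frac1{144}\le\mu(\Xi_S)\,\mathbb Ef_u^2<e^{-\ell}e^{\|u\|_2^2}\le e^{-\ell/2}\le e^{-6},$$

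which is false. Hence $\frac12B(\ell)\subseteq\Xi_A$. $\square$

If also $\ell\ge r$, the two sets in Theorem 2 agree up to a scaling by $2\sqrt2$.

## 3 The Worst-Case Rate of Convergence

### 3.1 Upper Bounds

Let $C=\mathbb E[vv^\top]$. The moment matrix of [12] for $\Xi_A=\Xi$ is then $|V|\operatorname{diag}(1,C)$. Fix $\alpha\ge1$ with $-\Xi\subseteq\alpha\Xi$. For the box, $C$ is the identity and $\alpha=1$.

We fit an affine rule to a feasible policy by least squares over $V$. For the box, this is the Rademacher projection of Banach space theory [22]. We then shift the intercept so that every constraint retains a share of its largest slack. This shift is the reason why $m$ enters only logarithmically on the box.

**Proposition 1 (Moment Matrix Rule).** *Let $(x,y)$ be feasible in $\mathcal P$, let $\eta\in(0,1)$, and put $\beta_1=1+(1+\alpha)m/\eta$. There are points $u_1,\dots,u_m\in Z(\beta_1)$ and an affine rule $\hat y$ that serves every $\xi\in\mathbb R^k$ with*

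$$-u_j^\top C^{-1}\xi\le1-\eta\qquad\forall j=1,\dots,m.$$

**Proof of Proposition 1.** Write $s_j(v)\ge0$ for the slack of constraint $j$ at $(v,y(v))$. Let $\bar s_j=\mathbb Es_j$, and let $M_j=\max_{v\in V}s_j(v)$ be attained at $v_j$. Since $-v_j/\alpha\in\Xi$, the decision

$$y^0=\frac1m\sum_{j=1}^m\frac{y(v_j)+\alpha\,y(-v_j/\alpha)}{1+\alpha}$$

is feasible at $\xi=0$, and its slacks satisfy $s_j^0\ge M_j/((1+\alpha)m)$. Define

$$\hat y(\xi)=\eta\,y^0+\mathbb E\big[(1-\eta+v^\top C^{-1}\xi)\,y(v)\big].$$

The weights in this expression sum to one. Applied to the scenarios $0$ and $v\in V$, they reproduce $\xi$. As the slack is jointly affine, the $j$th slack of $\hat y$ is

$$\hat s_j(\xi)=\eta s_j^0+(1-\eta)\bar s_j+\mathbb E[s_j(v)\,v]^\top C^{-1}\xi .$$

If $M_j=0$, then $\hat s_j\ge0$ everywhere, and we take $u_j=0$. Otherwise, put $\delta=\eta/((1+\alpha)m)$ and

$$f_j=\frac{s_j+\delta M_j}{\bar s_j+\delta M_j},\qquad u_j=\mathbb E[f_j(v)\,v]=\frac{\mathbb E[s_j(v)\,v]}{\bar s_j+\delta M_j}.$$

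We have $\mathbb Ef_j=1$ and $0\le f_j\le1+1/\delta=\beta_1$, so $u_j\in Z(\beta_1)$. Since $\eta s_j^0\ge\delta M_j$, we obtain

$$\hat s_j(\xi)\ge(\bar s_j+\delta M_j)\big(1-\eta+u_j^\top C^{-1}\xi\big).\qquad\square$$

**Proposition 2 (Upper Bounds).** *Let $\eta\in(0,1)$. For any polytope $\Xi$, we have $\overline{\mathcal P}_N[\Xi/\kappa]\le\mathcal P$ whenever $\kappa\ge1$ and*

$$\kappa\ge\frac1{1-\eta}\max\Big\{-u^\top C^{-1}w:\ u\in Z(\beta_1),\ w\in Z\big(\tfrac{m|V|}{N+1}\big)\Big\}.\tag{3}$$

*For the box, we have*

$$\kappa(k,m,N)\le\max\Big\{1,\ \frac{k}{1-\eta}\,\rho\big(\ln(1+2m/\eta)\big)\,\rho(\ell+r)\Big\},\tag{4}$$

$$\kappa(k,m,N)\le\max\big\{1,\ k\,\rho(\ell+\ln(2k))\big\}.\tag{5}$$

**Proof of Proposition 2.** Let $(x,y)$ be feasible in $\mathcal P$. It remains feasible over $\Xi/\kappa\subseteq\Xi$. Under (3), the rule of Proposition 1 serves $Z(m|V|/(N+1))/\kappa$, which is the corresponding trimmed region of $\Xi/\kappa$. Lemma 1(ii), applied to $\Xi/\kappa$, gives the first claim. Inequality (4) then follows from Lemma 1(iii) and the Cauchy–Schwarz inequality.

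For (5), let $n$ be the power of two with $k<n\le2k$. Select $k$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$. The resulting rows $v_1,\dots,v_n\in V$ have mean zero, and their second moment matrix is the identity. The affine rule

$$\xi\mapsto\frac1n\sum_{i=1}^n(1+v_i^\top\xi)\,y(v_i)$$

therefore serves every $\xi$ at which all weights are nonnegative.

Let $\kappa$ be the right-hand side of (5). By Lemma 1(iii), each function $w\mapsto1+v_i^\top w/\kappa$ is nonnegative on $Z(2ke^\ell)$. By Lemma 1(i), it is negative at fewer than $(N+1)/(2k)$ extreme points. The rule thus serves all but at most $N$ extreme points of $\Xi/\kappa$. $\square$

### 3.2 Lower Bounds

From now on, $\Xi$ is the box. For $J\subseteq\{1,\dots,k\}$, we identify $\mathbb R^J$ with a coordinate subspace, and $\xi_J$ denotes the projection of $\xi$ onto it. Our instances minimize a scalar first-stage decision $\tau$ subject to blocks of the form

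$$\sum_{v\in R}y_v(\xi)\,v=\xi_J,\qquad\sum_{v\in R}y_v(\xi)\le\tau,\qquad y_v(\xi)\ge0\quad\forall v\in R,\tag{6}$$

where $R\subseteq\{-1,1\}^J$. A block has $|R|+2|J|+1$ constraints. These instances are homogeneous, so $\kappa(k,m,N)\ge\overline{\mathcal P}_N/\mathcal P$ by Remark 1. The following trace argument is an instance of weak duality for affine rules; see [19].

**Lemma 3 (Trace Bound).** *If affine functions $y_v$ satisfy (6) on $t\,[-1,1]^J$ for some $t>0$, then $\tau\ge t|J|$.*

**Proof of Lemma 3.** On $\mathbb R^J$, write $y_v(\xi)=a_v+b_v^\top\xi$. The equation in (6) holds on a neighborhood of the origin in $\mathbb R^J$. Hence $\sum_v vb_v^\top$ is the identity on $\mathbb R^J$, and $\sum_vb_v^\top v=|J|$. It follows that

$$0\le\sum_vy_v(-tv)=\sum_vy_v(0)-t|J|\le\tau-t|J|.\qquad\square$$

Our first instance has a single block with few generators. The geometry of random sets of cube vertices is studied in [10, 13]. We derive the estimate we need from Theorem 1 by the $\varepsilon$-net method [14]. Put $\theta=1-2/\sqrt k$.

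**Lemma 4 (Inscribed Boxes).** *Let $k\ge16$ and $p\ge1$.*

*(i) If $|\Xi_S|<2^ke^{-p}/(2k^2)$, then $\Xi_A\supseteq\theta\rho(p)\,\Xi$.*

*(ii) Some $R\subseteq V$ with $|R|\le\lceil2k^4e^p\rceil$ satisfies $\operatorname{conv}R\supseteq\theta\rho(p)\,\Xi$.*

**Proof of Lemma 4.** For (i), let $j=\lceil k(1-\rho(p))/2\rceil$ and $t=1-2j/k$. Since $\rho(p)\ge1/\sqrt k$ by (1), we have $\theta\rho(p)\le t\le\rho(p)$. If $j=0$, then $p\ge k\ln2$ and $\Xi_S$ is empty. Otherwise, the standard entropy estimate gives

$$\binom kj\ge\frac{2^ke^{-k\psi(t)}}{k+1}\ge\frac{2^ke^{-p}}{2k},$$

and Theorem 1 shows that $\Xi_A\supseteq t\,\Xi$.

For (ii), put $\varepsilon=e^{-p}/(2k^2)$. Every closed halfspace $H$ that meets $\theta\rho(p)\Xi$ satisfies $\mu(V\cap H)\ge\varepsilon$, since otherwise $\Xi_S=V\cap H$ would contradict (i). Halfspaces cut out at most $2\sum_{i=0}^k\binom{2^k-1}{i}\le2^{k^2}$ different subsets of $V$ [9].

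Draw $\lceil k^2/\varepsilon\rceil$ points independently from $\mu$. The probability that they miss some halfspace meeting $\theta\rho(p)\Xi$ is at most $2^{k^2}e^{-k^2}<1$. A sample that misses none has the required property, by separation. $\square$

**Proposition 3 (One Large Block).** *If $k\ge16$ and $r,\ell\ge5\ln k$, then*

$$\kappa(k,m,N)\ge\theta^2\,k\,\rho\big(r-\ln(3k^4)\big)\,\rho\big(\ell-\ln(2k^2)\big).$$

**Proof of Proposition 3.** Put $p_1=r-\ln(3k^4)$ and $p_2=\ell-\ln(2k^2)$. Both are at least $1$. Use the block (6) with $J=\{1,\dots,k\}$ and with the set $R$ from Lemma 4(ii) for $p_1$. It has at most $3k^4e^{p_1}=m$ constraints, and $\mathcal P\le1/(\theta\rho(p_1))$.

If $|\Xi_S|\le N<2^ke^{-\ell}$, then $\Xi_A\supseteq\theta\rho(p_2)\Xi$ by Lemma 4(i). Lemma 3 gives $\overline{\mathcal P}_N\ge\theta\rho(p_2)k$. $\square$

This bound is not sharp when $r$ is much larger than $\ell$. For that range we use many small blocks. Each block forces the lifting to cut off a sparse point, and the resulting distributions $\mu_u$ cannot all give substantial mass to one small set. The second moment calculation resembles those used in sparse detection problems [1].

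**Proposition 4 (Many Small Blocks).** *If $\ell\ge12$ and $d$ is an integer with $1\le d\le\min\{r/3,\sqrt{k\ell}\}$, then $\kappa(k,m,N)\ge d/2$.*

**Proof of Proposition 4.** Since $\ell\le k$, we have $d\le k$. Fix $d$ disjoint groups of $n=\lfloor k/d\rfloor\ge k/(2d)$ coordinates each. Let $L=2^d$, and draw sets $J_1,\dots,J_L$ independently, each containing one uniformly random coordinate from every group. The expectation of

$$\Lambda=\frac1{L^2}\sum_{a,b=1}^L(5/4)^{|J_a\cap J_b|}$$

is at most $(5/4)^d/L+(1+1/(4n))^d\le2e^{d^2/(2k)}\le2e^{\ell/2}$. Fix a realization with $\Lambda\le2e^{\ell/2}$.

For each $a$, include the block (6) with $J=J_a$, with $R=\{-1,1\}^{J_a}$ and with its own recourse variables. All blocks share $\tau$. The instance has $2^d(2^d+2d+1)\le e^{3d}\le m$ constraints, and $\mathcal P=1$.

Suppose that some $\tau<d/2$ is feasible in $\overline{\mathcal P}(\Xi_S)$, where $|\Xi_S|\le N$. By Lemma 3, for every $a$ there is a point $u_a\in\frac12[-1,1]^{J_a}$ outside $\Xi_A$. Let $F=L^{-1}\sum_af_{u_a}$. Lemma 2 gives $\mathbb E[F\,\mathbf 1_{\Xi_S}]\ge1/12$, and (2) gives $\mathbb EF^2\le\Lambda$. Therefore

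$$\frac1{144}\le\mu(\Xi_S)\,\mathbb EF^2<2e^{-\ell/2}\le2e^{-6}<\frac1{144},$$

a contradiction. Hence $\overline{\mathcal P}_N\ge d/2$. $\square$

### 3.3 The Rate

We now combine these bounds. Define

$$
\varphi=\min\Big\{\sqrt{r\max\{r,\ell\}},\sqrt{k\ell}\Big\}=
\begin{cases}
\sqrt{r\ell}&\text{if } r\le\ell,\\
r&\text{if }\ell\le r\le\sqrt{k\ell},\\
\sqrt{k\ell}&\text{if } r\ge\sqrt{k\ell}.
\end{cases}
$$

**Theorem 3 (Convergence Rate).** *Let $m\ge k^5$ and $\ell\ge12$. Then $\kappa(k,m,N)\ge\varphi/18$. If in addition $\ell\ge\ln k$ or $r\le\sqrt k$, then $\kappa(k,m,N)\le8\varphi$.*

**Proof of Theorem 3.** Note that $12\le\ell\le k\ln2$ forces $k\ge18$.

We begin with the upper bound. Take $\eta=1/2$ in (4), and use (1) together with $\ln(1+4m)\le2r$. This gives

$$\kappa(k,m,N)\le4\sqrt{\ln(1+4m)\,(r+\ell)}\le8\sqrt{r\max\{r,\ell\}}.$$

If $r\le\sqrt k$, the right-hand side equals $8\varphi$. If $\ell\ge\ln k$, then (5) and (1) also give $\kappa(k,m,N)\le\sqrt{6k\ell}$, and the two estimates together prove the claim.

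For the lower bound, first let $\ell\le r$. Then $\varphi=\min\{r,\sqrt{k\ell}\}\ge12$. Proposition 4 with $d=\lfloor\varphi/3\rfloor\ge\varphi/4$ gives $\kappa(k,m,N)\ge\varphi/8$.

Now let $\ell>r$. Then $5\ln k\le r<\ell<k$, which implies $r-\ln(3k^4)\ge r/10$ and $\ell-\ln(2k^2)\ge\ell/2$. Proposition 3, (1) and $\theta\ge1/2$ give

$$\kappa(k,m,N)\ge\tfrac14\sqrt{r\ell/20}\ge\varphi/18.\qquad\square$$

For polynomial $m\ge k^5$ and large $k$, the theorem applies to all $\ell\ge12$. The factor then stays of order $\ln k$ from $N\approx2^k/k$ until a fixed fraction of all extreme points has been lifted. In the remaining range $12\le\ell<\ln k$ and $r>\sqrt k$, our bounds leave a gap of at most $O(\sqrt{\ln k})$.

**Theorem 4 (Leading Constant).** *Let $k\to\infty$ with $\ln k=o(r)$ and $\ln k=o(\ell)$. Suppose that (a) $r=o(\ell)$, or (b) $N=2^{o(k)}$, or (c) $m\ge2^k$. Then*

$$\kappa(k,m,N)=(1+o(1))\;k\,\rho(r)\,\rho(\ell).$$

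**Proof of Theorem 4.** By (1), changing the argument of $\rho$ by a factor $1+o(1)$ changes its value by a factor $1+o(1)$. Also by (1), $k\rho(r)\rho(\ell)\to\infty$. The lower bound thus follows from Proposition 3.

In cases (a) and (b), apply (4) with $\eta=1/k$, so that $\ln(1+2m/\eta)=(1+o(1))r$. In case (a), we have $\ell+r=(1+o(1))\ell$. In case (b), we have $\rho(\ell+r)\le1=\rho(k\ln2)=(1+o(1))\rho(\ell)$. In case (c), we have $\rho(r)=1$, and (5) applies. $\square$

As an illustration, let $m$ be superpolynomial and subexponential in $k$, and let $N=\lfloor2^{\gamma k}\rfloor$ for a fixed $\gamma\in[0,1)$. If $H^{-1}:[0,1]\to[0,1/2]$ is the inverse of the binary entropy function, then

$$\kappa(k,m,N)=(1+o(1))\,\big(1-2H^{-1}(\gamma)\big)\sqrt{2k\ln m}.$$

Affine decision rules therefore have the worst-case factor $(1+o(1))\sqrt{2k\ln m}$. Lifting $2^{k/2}$ points reduces it by about $22\%$, and halving it requires $\gamma=H(1/4)\approx0.811$.

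We close this section with the end of the hierarchy.

**Proposition 5 (Exactness).** *On the box, $\overline{\mathcal P}_N=\mathcal P$ for all instances if $N\ge2^k-k-1$. There is a feasible instance with $O(k^2)$ constraints for which $\overline{\mathcal P}(\Xi_S)$ is infeasible whenever $|\Xi_S|<2^k-k-1$.*

**Proof of Proposition 5.** For the first claim, leave $k+1$ affinely independent extreme points unlifted and interpolate a feasible policy at these points, as in [8].

For the second, put $b_i=(1+\xi_i)/2$, $z(\xi)=\sum_i2^{-i}b_i$ and $p_0=1$. For $i=1,\dots,k$ and $j=0,\dots,k$, introduce recourse variables $w_{ij}$ and $p_{j+1}$, subject to the McCormick constraints [20] and one equation for each $j$:

$$\max\{0,\ b_i+p_j-1\}\le w_{ij}\le\min\{b_i,p_j\},\qquad p_{j+1}=\sum_{i=1}^k2^{-i}w_{ij}.$$

At an extreme point $v$, induction on $j$ shows that there is exactly one feasible recourse, namely $w_{ij}=b_ip_j$ and $p_j=z(v)^j$. The instance is thus feasible.

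Suppose that an affine rule serves $k+2$ extreme points. These admit a nonzero affine dependence $(\lambda_v)$, and hence $\sum_v\lambda_vz(v)^j=0$ for $j=0,\dots,k+1$. The numbers $z(v)$ are distinct, so this contradicts the invertibility of the Vandermonde matrix. $\square$

**Remark 2 (Other Uncertainty Sets).** *The rate in Theorem 3 is specific to the box. On the $1$-norm ball, minimize $\tau$ subject to $y_i\ge\pm\xi_i$ for all $i$ and $\sum_iy_i\le\tau$; the case $N=0$ is Example 2 of [19]. Here $\mathcal P=1$. If $N<k$, at least $k-N$ pairs of opposite extreme points remain unlifted, and each forces $y_i(0)\ge1$. Hence $\overline{\mathcal P}_N\ge k-N$ with only $2k+1$ constraints.*

## 4 Several Affine Sets

Remark 5 of [12] mentions the possibility of using several affine sets, each with its own rule. We show that this changes the rate substantially. The proof combines Proposition 1 with an iterative decomposition into a structured part and a pseudorandom part, as in [25].

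**Proposition 6 (Several Affine Sets).** *Let $\Xi$ be the box, let $x$ be feasible in $\mathcal P$, and let $K\ge2$. Put $\omega=3\ln(5m)\sqrt{k/\ln K}$. There are at most $K$ affine rules, all with the same slope, such that every point of $\Xi/(1+\omega)$ is served by one of them.*

**Proof of Proposition 6.** Let $y$ be a feasible policy for $x$. Apply Proposition 1 with $\eta=1/2$, and put $g_j=2u_j$. The rule $\hat y$ serves every $\zeta\in\mathbb R^k$ with $g_j^\top\zeta\ge-1$ for all $j$. By Lemma 1(iii) and (1), $\|g_j\|_2^2\le G:=8\ln(5m)$.

Given $\xi\in\Xi$, start from $c=0$. While some $j$ satisfies $g_j^\top(\xi-c)<-\omega$, replace $c$ with the Euclidean projection of $c-\omega g_j/G$ onto $\Xi$. Since projection does not increase the distance to $\xi$, each step reduces $\|\xi-c\|_2^2$ by at least $2\omega^2/G-\omega^2/G=\omega^2/G$.

The initial value is at most $k$, so the procedure stops after at most $kG/\omega^2\le\ln K/\ln(5m)$ steps. The final point $c$ is determined by the sequence of indices used. As $\xi$ varies, it therefore takes at most $(m+1)^{\ln K/\ln(5m)}\le K$ values.

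For each such value $c$, define the affine rule

$$y_c(\zeta)=\frac1{1+\omega}\,y(c)+\frac{\omega}{1+\omega}\,\hat y\Big(\frac{(1+\omega)\zeta-c}{\omega}\Big).$$

Its slope is that of $\hat y$. If the procedure for $\xi$ stops at $c$, then $\hat y$ serves $(\xi-c)/\omega$ and $y$ serves $c$. By convexity, $y_c$ serves $\xi/(1+\omega)$. $\square$

For polynomial $m\ge k^5$, consider the target factor $k^{1/4}$. By Theorem 3, reaching it with single points requires $N\ge2^{k-O(\sqrt k)}$ in the worst case. By Proposition 6, $\exp(O(\sqrt k\ln^2k))$ affine sets always suffice.
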